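# Nonlinear Eigenvectors via Reflection - A Short Convergence Proof for the RatioDCA-Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Jost, Setzer and Hein on the RatioDCA-prox says that its cluster points solve a nonlinear eigenproblem. We prove it by passing to the limit in one inequality between function values, obtained by evaluating the two convex parts of the problem at points reflected about the iterate. We also show that the original statement needs a growth condition on the proximal parameters: boundedness suffices for every constraint set, and for the Euclidean ball we find the exact condition.

## 1 Introduction

A common way to cluster the vertices $V$ of a weighted graph is to solve a balanced cut problem

$$\min_{C\subset V}\ \frac{\mathrm{cut}(C,\overline C)}{\hat S(C)},$$

where the set function $\hat S$ rewards parts of comparable size. The Cheeger cut has an exact continuous relaxation [1, 2], and so has a large class of other criteria [3]. These relaxations ask for the minimum of a ratio of one-homogeneous d.c. (difference of convex) functions. For such ratios Jost, Setzer and Hein [4] introduced the RatioDCA-prox, which unifies the methods of [2, 3] with the steepest descent method of [5]. Their main result [4, Theorem 2] identifies its cluster points as generalized nonlinear eigenvectors.

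The proof in [4] follows [2]. It sets up the inner problem of the algorithm at a cluster point, argues that no descent is possible there, and removes the constraint by a separate lemma on sets of minimizers. The middle step is incomplete: a better vector found at the cluster point is not an iterate, so its existence alone does not contradict convergence of the ratios. Proofs for related methods link the cluster point to the iterates through limits of subgradients. They use closedness of a set-valued iteration map [5], vanishing step lengths and a limiting proximal problem [6], or convergent primal and dual subsequences [7]. A convergence theorem for a wider family of schemes is given in [8].

After recalling the algorithm in Section 2, we give in Section 3.1 a proof that takes limits of function values instead. It needs no compactness or closedness of subdifferentials, no control of the step lengths and no inner problem at the cluster point. It covers all constraint sets, with or without proximal term, in one computation.

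The starting point is the classical exactness criterion for infimal convolutions, see [9]: finite convex functions $A,B$ have a common subgradient at $f$ if and only if $d=0$ minimizes $A(f+d)+B(f-d)$. Our contribution is to verify this criterion directly along the iteration. The general principle that small descent implies approximate criticality is known from d.c. programming [10, 11]. The descent argument and the addition of the constraint function to both convex parts are taken from [4]. No result of these papers is assumed.

The statement in [4] does not restrict the proximal parameters $c^k\ge0$, and read literally it is false. We prove it for bounded $c^k$, which includes every choice made in [4]. Section 3.2 contains the counterexample and settles the unbounded case for the Euclidean ball. Section 4 returns to graph cuts. The main proof uses neither.

## 2 Descent for Ratios of Differences of Convex Functions

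Let $R_1,R_2,S_1,S_2:\mathbb R^n\to\mathbb R$ be convex and one-homogeneous, where homogeneity always refers to nonnegative factors. Assume that $R=R_1-R_2$ and $S=S_1-S_2$ are nonnegative, and put $F=R/S$ where $S>0$. Let $G:\mathbb R^n\to\mathbb R$ be convex, $p$-homogeneous with $p\ge1$, and positive away from $0$. Then $\{G\le1\}$ is compact.

We use that finite convex functions $A,B$ on $\mathbb R^n$ are continuous, have subgradients everywhere, and obey the sum rule $\partial(A+\alpha B)=\partial A+\alpha\,\partial B$ for $\alpha\ge0$ [12, Theorems 10.1, 23.4 and 23.8]. If $A$ is also $q$-homogeneous and $a\in\partial A(f)$, then $t^qA(f)-t\langle f,a\rangle$ is minimal over $t>0$ at $t=1$. This gives the Euler identity $\langle f,a\rangle=qA(f)$.

### 2.1 The algorithm

The RatioDCA-prox starts from a vector $f^0$ with $G(f^0)=1$ and $S(f^0)>0$. Given $c^k\ge0$, step $k$ is as follows.

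1. Put $\lambda^k=F(f^k)$ and choose any $r^k\in\partial R_2(f^k)$, $s^k\in\partial S_1(f^k)$ and $g^k\in\partial G(f^k)$.
2. Let $f^{k+1}$ be any minimizer over $\{G\le 1\}$ of the one-homogeneous function
$$\Phi_k(u)=R_1(u)+\lambda^kS_2(u)-\langle u,\ r^k+\lambda^ks^k+c^kg^k\rangle .$$

The algorithm terminates if $f^k$ is itself a minimizer. To include finite runs, we then set $f^{k+1}=f^k$ and repeat this step forever with the same parameter and subgradients.

### 2.2 Monotonicity

The next lemma shows that the iteration is well defined and decreases $F$. The argument is that of [4, Proposition 1 and Lemma 4].

**Lemma 1.** *All iterates satisfy $G(f^k)=1$ and $S(f^k)>0$, and $\lambda^k$ decreases to a limit $\lambda^*\in[0,F(f^0)]$. The numbers $\varepsilon_k=(\lambda^k-\lambda^{k+1})S(f^{k+1})\geq 0$ are summable, and*

$$\Phi_k(f^k)=-c^kp,\qquad \Phi_k(v)+c^kp\ \ge\ -\varepsilon_k\quad\text{whenever } G(v)\le1. \tag{1}$$

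*Proof.* Suppose that $G(f^k)=1$ and $S(f^k)>0$. The Euler identity gives $\Phi_k(f^k)=-c^kp$. For $G(v)\le1$ it turns the subgradient inequalities into $\langle v,r^k\rangle\le R_2(v)$, $\langle v,s^k\rangle\le S_1(v)$ and $\langle v,g^k\rangle\le p$. Hence

$$R(f^{k+1})-\lambda^kS(f^{k+1})\ \le\ \Phi_k(f^{k+1})+c^kp\ \le\ 0. \tag{2}$$

Unless $f^{k+1}=f^k$, the last inequality is strict. Then $R\ge0$ forces $S(f^{k+1})>0$ and $\lambda^{k+1}<\lambda^k$. Also $G(f^{k+1})=1$, since otherwise scaling would lower the negative value $\Phi_k(f^{k+1})$. This completes the induction.

The left side of (2) is $-\varepsilon_k$, so the minimality of $f^{k+1}$ gives (1). Finally, $\sum_k\varepsilon_k\le\lambda^0\max_{G\le1}S$. ∎

## 3 Cluster Points of the RatioDCA-prox

### 3.1 Nonlinear eigenvectors by reflection

For $f\in\mathbb R^n$ and $\lambda,c\ge0$ define the convex function

$$H^c_{f,\lambda}(d)=(R_1+\lambda S_2+cG)(f+d)+(R_2+\lambda S_1+cG)(f-d).$$

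It is jointly continuous in $(f,\lambda,c,d)$. By the sum rule, $d=0$ minimizes it if and only if

$$0\in\partial(R_1+cG)(f)-\partial(R_2+cG)(f)-\lambda\big(\partial S_1(f)-\partial S_2(f)\big). \tag{3}$$

For $c=0$ this is the nonlinear eigenproblem

$$0\in\partial R_1(f)-\partial R_2(f)-\lambda\big(\partial S_1(f)-\partial S_2(f)\big), \tag{4}$$

whose solutions $f\neq0$ are the eigenvectors with eigenvalue $\lambda$. We can now prove [4, Theorem 2].

**Theorem 1.** *Let $f^*$ be a cluster point of the RatioDCA-prox. Assume that $c^k$ is bounded, at least along some subsequence on which $f^k\to f^*$. Then $\lambda^*=\lim_kF(f^k)\in[0,F(f^0)]$ satisfies $R(f^*)=\lambda^*S(f^*)$, and (3) holds at $(f^*,\lambda^*,c^*)$ for some $c^*\ge0$.*

*If $\partial G(f^*)$ is a singleton, or if $c^k\to0$, then $f^*$ is an eigenvector with eigenvalue $\lambda^*$.*

*Proof.* Put $H_k=H^{c^k}_{f^k,\lambda^k}$. Fix $d\in\mathbb R^n$ and write $f^k+d=tv$ with $t=G(f^k+d)^{1/p}$ and $G(v)=1$. The vector $r^k+\lambda^ks^k+c^kg^k$ is a subgradient of $R_2+\lambda^kS_1+c^kG$ at $f^k$. We apply its subgradient inequality at the reflected point $f^k-d$, and then use (1) and Bernoulli's inequality $t^p+p-1\ge pt$:

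$$\begin{aligned}
H_k(d)-H_k(0)&\ \ge\ \Phi_k(f^k+d)-\Phi_k(f^k)+c^k\big(G(f^k+d)-1\big)\\
&\ =\ t\,\Phi_k(v)+c^k(t^p+p-1)\\
&\ \ge\ t\,\big(\Phi_k(v)+c^kp\big)\ \ge\ -\varepsilon_k\,G(f^k+d)^{1/p}.
\end{aligned}\tag{5}$$

Let $(f^k,c^k)\to(f^*,c^*)$ along a subsequence. Since $\varepsilon_k\to0$, continuity gives $H^{c^*}_{f^*,\lambda^*}(d)\ge H^{c^*}_{f^*,\lambda^*}(0)$ for every $d$, which is (3). The identities $R(f^k)=\lambda^kS(f^k)$ and $G(f^k)=1$ pass to the limit as well.

Under either additional hypothesis we have $c^*\big(\partial G(f^*)-\partial G(f^*)\big)=\{0\}$, so (3) reduces to (4). ∎

*Remark 1.* In [4] the eigenvalue is written as $R(f^*)/S(f^*)$. Theorem 1 gives this value whenever the quotient is defined. It also covers the case $S(f^*)=0$, which occurs in Example 1 below. Since $G(f^*)=1$, the second assertion includes both cases of [4], namely unique subgradients of $G$ on $\{G=1\}$ and $c^k=0$ for all $k$.

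### 3.2 Growth of the proximal parameters

Rapidly growing parameters can stall the iteration before it reaches an eigenvector. The following example shows that the hypothesis on $c^k$ cannot simply be dropped from either assertion of Theorem 1.

*Example 1.* Let $n=2$, $G(u)=\|u\|_2^2$, $R_1(u)=\|u\|_2-u_1$, $S_1(u)=|u_2|$ and $R_2=S_2=0$. Write $f^k=(\cos\theta_k,\sin\theta_k)$ and start at $\theta_0=\pi/3$. If $0<\theta_k\le\pi/3$, then $\lambda^k=\tan(\theta_k/2)$ and

$$\Phi_k(u)=\|u\|_2-\langle u,w^k\rangle,\qquad w^k=\big(1,\tan(\theta_k/2)\big)+2c^kf^k .$$

As $\|w^k\|_2>1$, the unique minimizer is $f^{k+1}=w^k/\|w^k\|_2$. Thus $\theta_k/2\le\theta_{k+1}<\theta_k$, and $2\cos\theta_k\ge1$ gives

$$\tan\theta_{k+1}\ \ge\ \frac{2c^k\sin\theta_k}{1+2c^k\cos\theta_k}\ \ge\ \Big(1-\frac1{1+c^k}\Big)\tan\theta_k .$$

Suppose that $\sum_k(1+c^k)^{-1}<\infty$, for instance $c^k=2^k$. Then a tail of the product of these factors is positive, so $\theta_k\to\theta^*>0$. All functions involved are differentiable at the limit $f^*$. For any $c$ and $\lambda$, the set in (3) consists of the single vector $f^*-(1,\lambda)$, whose first coordinate is $\cos\theta^*-1\ne0$. Hence both (3) and (4) fail.

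If instead $c^k=0$ for all $k$, then $\theta_k=2^{-k}\theta_0$, and the limit $f^*=(1,0)$ has $R(f^*)=S(f^*)=0$.

For the Euclidean ball, inequality (5) also handles every parameter sequence that the example does not rule out.

**Proposition 1.** *If $G=\|\cdot\|_2^2$ and $\sum_k(1+c^k)^{-1}=\infty$, then every cluster point $f^*$ is an eigenvector with eigenvalue $\lambda^*$.*

*Proof.* Put $\delta_k=\|f^{k+1}-f^k\|_2$. In the first inequality of (2) we discarded the term $c^k(p-\langle f^{k+1},g^k\rangle)$, which now equals $c^k\delta_k^2$. Keeping it gives $c^k\delta_k^2\le\varepsilon_k$.

Suppose that $0$ does not minimize $H^0_{f^*,\lambda^*}$. By convexity and continuity there are a vector $d$ with $\|d\|_2\le1$, numbers $\gamma\in(0,1]$ and $\rho>0$, and an index $K$ such that

$$H^0_{f^k,\lambda^k}(d)-H^0_{f^k,\lambda^k}(0)\le-4\gamma\quad\text{for all } k\in I:=\{k\ge K:\ \|f^k-f^*\|_2<\rho\}.$$

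For $k\in I$ apply (5) to $\tau d$, where $\tau=\gamma/(1+c^k)\le1$. Using convexity again, we obtain

$$-2\varepsilon_k\ \le\ H_k(\tau d)-H_k(0)\ \le\ -4\gamma\tau+2c^k\tau^2\ \le\ -\frac{2\gamma^2}{1+c^k}.$$

Therefore $\sum_{k\in I}(1+c^k)^{-1}<\infty$. In particular $c^k\ge1$ for all large $k\in I$, and for these $k$

$$2\delta_k\ \le\ c^k\delta_k^2+\frac1{c^k}\ \le\ \varepsilon_k+\frac2{1+c^k}.$$

So $\sum_{k\in I}\delta_k<\infty$. As $f^*$ is a cluster point, some $m\in I$ satisfies $\|f^m-f^*\|_2+\sum_{k\in I,\,k\ge m}\delta_k<\rho$. By induction every $k\ge m$ belongs to $I$. This contradicts $\sum_k(1+c^k)^{-1}=\infty$. ∎

## 4 Reflection along Level Sets - Application to Balanced Graph Cuts

Let $V=\{1,\dots,n\}$ and let $\hat A$ be a set function on $V$ with $\hat A(\emptyset)=0$. With the vertices ordered so that $f_1\le\dots\le f_n$, its Lovász extension is

$$A(f)=f_1\hat A(V)+\sum_{i=1}^{n-1}(f_{i+1}-f_i)\,\hat A(\{i+1,\dots,n\}).$$

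If $C=\{i: f_i>t\}$ is a level set of $f$ and $|\tau|$ is small, then adding $\tau\mathbf 1_C$ preserves this order. Hence $A(f+\tau\mathbf 1_C)=A(f)+\tau A(\mathbf 1_C)$.

The analysis of level sets in [4, Theorem 4] relies on the no-descent step discussed in Section 1. The function $H$ gives the required comparison of ratios directly.

**Corollary 1.** *Let $f$ be an eigenvector with eigenvalue $\lambda\geq0$, and let $R_2,S_1$ be Lovász extensions. Then $R(\mathbf 1_C)\ge\lambda S(\mathbf 1_C)$ for every level set $C$ of $f$. Equality holds if $R_1,S_2$ are Lovász extensions too.*

*Proof.* The functions $R_1$ and $S_2$ are subadditive, so for small $\tau>0$

$$0\ \le\ H^0_{f,\lambda}(\tau\mathbf 1_C)-H^0_{f,\lambda}(0)\ \le\ \tau\big(R(\mathbf 1_C)-\lambda S(\mathbf 1_C)\big).$$

If all four functions are Lovász extensions, the second inequality is an identity for small $\tau$ of either sign. The bracket must then vanish. ∎

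In particular, suppose that a balanced cut problem is relaxed by Lovász extensions and that $f^*$ is an eigenvector obtained from Theorem 1 or Proposition 1. Then every level set $C$ of $f^*$ with $\hat S(C)>0$ satisfies $\mathrm{cut}(C,\overline C)/\hat S(C)=\lambda^*\le F(f^0)$.
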